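# Arak-type inequalities and inverse principles for additive arithmetic functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a real additive arithmetic function, and suppose that $f(n)$ lies in one interval of length $\tau\ge0$ for $qx$ integers $n\le x$. We describe the structure which this forces on the values $f(p)$, $p\le x$. For every $r\ge0$, outside a set of primes with reciprocal sum $O_r(q^{-2/(r+1)})$, we have $f=\tau f_0+g_1f_1+\dots+g_rf_r$. Here the $g_j$ are real numbers, $f_1,\dots,f_r$ are integer-valued, and $\prod_j(1+B(f_j))=O_r(1/q)$, where $B^2$ is Ruzsa's variance functional. The exponent $2/(r+1)$ is best possible, and a converse holds when the exceptional primes have bounded reciprocal sum. The case $r=0$ gives the inequalities of Halász and Ruzsa. We also prove that the asymptotically best constant in Halász's inequality is $\sqrt{6/\pi}$ and that the extremal functions are close to rounded logarithms. For $\tau=0$ we obtain a rank bound which remains non-trivial for $q\ge(\log x)^{-\alpha}$ with any fixed $\alpha<1$.

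## 1. Introduction

This paper carries Arak's inequalities, and the inverse principles of the Littlewood–Offord problem, over to additive arithmetic functions.

A function $f:\mathbf N\to\mathbf R$ is additive if $f(mn)=f(m)+f(n)$ for coprime $m,n$. Its concentration function is
$$Q_x(f,\tau)=\sup_{a\in\mathbf R}\frac1x\,\big|\{n\le x:\ a\le f(n)\le a+\tau\}\big|,\qquad \tau\ge0 .$$
For squarefree $n$ we have $f(n)=\sum_pX_pf(p)$, where $X_p$ is the indicator of $p\mid n$. Estimating $Q_x$ is thus a Littlewood–Offord problem with coefficients $f(p)$ and dependent multipliers.

For independent multipliers there are two kinds of results. The inequality of Erdős [8] only counts the coefficients which are not small. Deeper results involve their arithmetic structure. Arak [1], [2] proved that a compound Poisson distribution $D$ satisfies
$$Q(D,\tau)\le c^{r+1}\bigg(\frac1{m\sqrt\beta}+\frac{(r+1)^{5r/2}}{\beta^{(r+1)/2}}\bigg).\tag{1}$$
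Here $\beta$ is the least mass of its Lévy measure outside the $\tau$-neighborhood of a convex progression of rank $r$ and size at most $m$. Tao and Vu [26] and Nguyen and Vu [20] proved inverse principles for weighted sums. Eliseeva, Götze and Zaitsev [6] and Götze and Zaitsev [12], [13] showed how to derive such principles from (1).

For additive functions, results of the first kind are classical. Erdős [9] characterized the $f$ for which $Q_x(f,1)$ does not tend to zero. Halász [17] and Ruzsa [22] proved, respectively,
$$Q_x(f,0)\le cE^{-1/2},\qquad E=\sum_{p\le x,\ f(p)\ne0}\frac1p,\tag{2}$$
$$Q_x(f,1)\le cW^{-1/2},\qquad W=\min_\lambda\Big(\lambda^2+\sum_{p\le x}\frac{\min\{1,(f(p)-\lambda\log p)^2\}}p\Big).\tag{3}$$
Other work treats shifted primes [7] and special classes of functions [3], [10], [19]. We know of no earlier result of the second kind for general $f$.

Such a result cannot be read off from the independent model. Let $f(p)$ be the integer nearest to $\log p$. A set of $m$ numbers contains $f(p)$ only for primes with reciprocal sum $O(\log 2m)$. By (1), all atoms of the corresponding compound Poisson law are smaller than any fixed power of $1/\log\log x$ for large $x$. Nevertheless, $Q_x(f,0)$ has order $(\log\log x)^{-1/2}$. The progressions must therefore be allowed to move with $p$.

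We now fix the notation. The letter $c$ stands for positive absolute constants, which may vary. The relation $A\ll B$ means $|A|\le cB$, and a subscript indicates dependence of the constant on a parameter. Throughout, $x\ge20$, $L=\log\log x$, and $\mathcal P$ is the set of primes $p\le x$. The *mass* of a set $\mathcal A$ of primes is $\mu(\mathcal A)=\sum_{p\in\mathcal A}1/p$. We write $\lfloor y\rceil$ for the integer nearest to $y$, with ties rounded up, and put $\|y\|=|y-\lfloor y\rceil|$ and $e(y)=e^{2\pi iy}$.

For $\mathcal S\subset\mathcal P$ and $F:\mathcal S\to\mathbf R$ put
$$B(F)^2=\min_{\lambda\in\mathbf R}\Big(\lambda^2+\sum_{p\in\mathcal S}\frac{(F(p)-\lambda\log p)^2}p\Big).$$
Then $B$ is a norm on $\mathbf R^{\mathcal S}$. By a theorem of Ruzsa [23], the same expression, taken over all prime powers up to $x$, gives the order of the variance of an additive function on $[1,x]$.

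A *$\tau$-decomposition* of $f$ of *rank* $l\ge0$ is a representation
$$f(p)=\tau f_0(p)+g_1f_1(p)+\dots+g_lf_l(p),\qquad p\in\mathcal S,$$
where $\mathcal S\subset\mathcal P$, $g_j\in\mathbf R$, $f_0:\mathcal S\to\mathbf R$ and $f_1,\dots,f_l:\mathcal S\to\mathbf Z$. For $\tau=0$ we take $f_0=0$. Its *defect* and its *volume* are
$$\beta=\mu(\mathcal P\setminus\mathcal S),\qquad \Delta=\prod_{j=0}^l\big(1+B(f_j)^2\big)^{1/2}.$$

Our main result is the following.

**Theorem 1.** *Let $f$ be a real additive function, $\tau\ge0$ and $q=Q_x(f,\tau)$. For every integer $r\ge0$ there is a $\tau$-decomposition of $f$ of rank at most $r$ with*
$$\beta\le c\,(r+1)^8\,q^{-2/(r+1)},\qquad \Delta\le\big(c\,(r+1)\big)^{4(r+1)}q^{-1}.$$

For $m\ge1$, let $\beta_{r,m}$ be the least defect of a $\tau$-decomposition of rank at most $r$ and volume at most $m$. Theorem 1 gives the analogue of (1):
$$Q_x(f,\tau)\le\big(c\,(r+1)\big)^{4(r+1)}\Big(\frac1m+\frac1{\beta_{r,m}^{(r+1)/2}}\Big).$$

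For $r=0$ we recover (2) and (3), since $E\le\beta$ when $\tau=0$, and $W\le\Delta^2+\beta$ when $\tau=1$. The choice $r=\lceil\log(2/q)\rceil$ gives $\beta\ll\log^8(2/q)$. Thus Theorem 1 is non-trivial for $q\ge\exp(-cL^{1/8})$ and large $x$. Smaller values of $q$ are considered in Theorem 5.

The next statement shows that volume $1/q$ is what is needed to produce concentration $q$.

**Theorem 2.** *If $f$ has a $\tau$-decomposition of rank at most $r$, defect at most $\beta$ and volume $\Delta$, then $Q_x(f,\tau)\gg_{r,\beta}1/\Delta$.*

For fixed $r$, the order of the defect in Theorem 1 cannot be reduced. Split $\mathcal P$ into $r+1$ classes of mass $L/(r+1)+O(1)$. Let $f(p)$ be constant on each class, with values linearly independent over $\mathbf Q$. Theorem 2 gives $Q_x(f,0)\gg_rL^{-(r+1)/2}$, while every $0$-decomposition of rank at most $r$ omits a whole class.

For random signs, Erdős [8] found the exact bound, and equal coefficients are extremal. Here equal coefficients give the number of prime factors, for which $Q_x(f,0)\sim(2\pi L)^{-1/2}$. The true maximum is larger by the factor $\sqrt{12}$.

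**Theorem 3.** *Let $E$ be as in (2). Uniformly in $x$ and in the real additive function $f$,*
$$Q_x(f,0)\le\big(\sqrt{6/\pi}+o(1)\big)\,E^{-1/2}\qquad\text{as }E\to\infty .$$
*Equality holds for $f(n)=\sum_{p\mid n}\lfloor\log p\rceil$ as $x\to\infty$. Moreover, suppose that $E\to\infty$ and $Q_x(f,0)\sqrt E\to\sqrt{6/\pi}$ along a sequence of pairs $(f,x)$. Then there are real $g,\lambda$, depending on the pair, such that $f(p)=g\lfloor\lambda\log p\rceil$ for all $p\le x$ outside a set of mass $o(E)$.*

As in [17] and [22], we start from mean values of the multiplicative functions $e(tf(n))$. We then study sumsets of level sets, a method due to Halász [18]. The passage from average to uniform bounds in Lemma 5 adapts a device from Freiman theory, see [16], [24]. For random walks, a mean-square description of the steps appears in Tao [25]. The specific difficulty here is that $e(tf(n))$ may imitate $n^{2\pi i\xi}$, with $\xi$ depending on $t$ in an unknown way.

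Section 2 states the inverse principles. Sections 3–6 contain the proofs.

## 2. Inverse principles

Nguyen and Vu [20] showed that polynomially large concentration $q$ of a sum with random signs places all but $b$ coefficients in a progression of bounded rank $l$ and size $O(q^{-1}b^{-l/2})$. Here $b$ is at least a fixed power of the number of summands. The same size can be achieved for additive functions, provided that each coordinate of the center moves linearly in $\log p$.

**Theorem 4.** *Let $A>0$, $b\ge1$, $\tau\ge0$ and $q=Q_x(f,\tau)\ge b^{-A}$. There are a progression*
$$K=\Big\{\sum_{j=1}^lm_jg_j:\ m_j\in\mathbf Z,\ |m_j|\le N_j\Big\},\qquad N_j\ge1,$$
*and real numbers $\lambda_0,\dots,\lambda_l$ such that the following statements hold.*

1. *For all $p\le x$ outside a set of mass $O_A(b)$, the number*
$$f(p)-\lambda_0\log p-\sum_{j=1}^l\lfloor\lambda_j\log p\rceil\,g_j$$
*is within distance $\tau$ of $K$.*
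2. *We have $l\ll_A1$ and $\prod_{j=1}^l(2N_j+1)\ll_Aq^{-1}b^{-l/2}$.*
3. *We have $|\lambda_0|\le\tau\sqrt b$, and $|\lambda_j|\le N_j\sqrt b$ for $j\ge1$.*

The example in Section 1 shows that the rounded logarithms cannot be omitted, even for $\tau=0$.

The papers [12], [13] also contain inverse principles of logarithmic rank. The following counterpart concerns exact values and bounds only the rank.

**Theorem 5.** *Let $\varepsilon>0$ and $q=Q_x(f,0)$. There is a $\mathbf Q$-linear subspace $U\subset\mathbf R$ with*
$$\dim U\ll_\varepsilon\log(2/q),\qquad \mu\{p\le x:f(p)\notin U\}\le(1+\varepsilon)\log(1/q)+O_\varepsilon(1).$$

Thus, if $q\ge(\log x)^{-\alpha}$ with $\alpha<1$, a space of dimension $O_\varepsilon(L)$ contains $f(p)$ for primes of mass at least $(1-\alpha-\varepsilon)L-O_\varepsilon(1)$. Nothing similar holds when $q$ has order $1/\log x$. Indeed, we may put $f(p)=0$ for $x/2<p\le x$ and choose the other values freely.

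The factor $1+\varepsilon$ cannot be replaced by a constant below $1$. Let $f$ be completely additive, with linearly independent values at the primes $p\le y$, where $y\le\sqrt x$, and zero at the other primes. Then $q\gg1/\log y$. A space of dimension $r$ misses primes of mass at least $\log\log y-\log\log(r+2)-c$.

## 3. Auxiliary estimates

We use four known results. By the prime number theorem,
$$\mu\{p:\log p\le u\}=\log u+c+O(u^{-2}),\qquad u\ge1.\tag{4}$$

If $\gamma$ is multiplicative and $|\gamma|\le2$ on prime powers, then for $z\ge2$ (see [28, Chapter III.3])
$$\frac{\log z}z\sum_{d\le z}|\gamma(d)|\ll\sum_{d\le z}\frac{|\gamma(d)|}d\ll\exp\sum_{p\le z}\frac{|\gamma(p)|}p.\tag{5}$$

Let $G$ be multiplicative with $|G|\le1$, and put $M_z(G)=z^{-1}\sum_{n\le z}G(n)$. The Halász–Montgomery–Tenenbaum theorem (see [15] and [28, Chapter III.4]) gives, for $z\ge3$ and $T\ge1$,
$$|M_z(G)|\ll(1+H)e^{-H}+\frac1{\sqrt T}+\frac{\log\log z}{\log z},\qquad H=\min_{|\xi|\le T}\sum_{p\le z}\frac{1-\operatorname{Re}\big(G(p)e(-\xi\log p)\big)}p.\tag{6}$$

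Finally, suppose that $G=1$ on the powers of all primes exceeding $y$, where $y\ge2$. The fundamental lemma of Kubilius (see [27]) gives, for $z\ge1$,
$$M_z(G)=\prod_{p\le y}\Big(1-\frac1p\Big)\sum_{a\ge0}\frac{G(p^a)}{p^a}+O\big(z^{-c/\log y}\big).\tag{7}$$

For $\eta\ne0$ put $u(\eta)=\max\{|\eta|,1/|\eta|\}$, and put $u(0)=\infty$.

**Lemma 1.** *Let $\Phi$ be $1$-periodic with Lipschitz constant $\kappa$. For all $\eta$ and $z$,*
$$\sum_{p\le z,\ \log p>u(\eta)}\frac1p\Big(\Phi(\eta\log p)-\int_0^1\Phi\Big)\ll\kappa .$$

*Proof.* We may assume that $\int_0^1\Phi=0$, so that $|\Phi|\le\kappa$, and that $u(\eta)<\log z$. By (4) and partial summation, the sum equals
$$\int_{u(\eta)}^{\log z}\Phi(\eta u)\frac{du}u+O\Big(\kappa+\frac{\kappa|\eta|}{u(\eta)}\Big).$$
Integration by parts bounds the integral by $c\kappa/(|\eta|u(\eta))\le c\kappa$. $\square$

The main case is $\Phi(y)=\|y\|^2$, whose mean is $1/12$.

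**Lemma 2.** *Let $F:\mathcal S\to\mathbf Z$, $\beta=\mu(\mathcal P\setminus\mathcal S)$, $\lambda\in\mathbf R$ and $\sigma^2=\sum_{p\in\mathcal S}(F(p)-\lambda\log p)^2/p$. Then*
$$\mu\{p\le x:\log p>u(\lambda)\}\le12\sigma^2+3\beta+c,\tag{8}$$
$$\sigma^2\ge\frac{\mu\{p\in\mathcal S:F(p)\ne0\}}{12}+\sum_{\substack{p\in\mathcal S\\F(p)\ne\lfloor\lambda\log p\rceil}}\frac{1-2\|\lambda\log p\|}{6p}-\frac\beta4-c\log(2+|\lambda|).\tag{9}$$

*Proof.* Let $\mathcal I$ be the set in (8). We always have $(F(p)-\lambda\log p)^2\ge\|\lambda\log p\|^2$. The difference is at least $1-2\|\lambda\log p\|$ if $F(p)\ne\lfloor\lambda\log p\rceil$. By Lemma 1,
$$\sum_{p\in\mathcal I\cap\mathcal S}\frac{\|\lambda\log p\|^2}p\ge\frac{\mu(\mathcal I)}{12}-\frac\beta4-c .$$
This proves (8) and accounts for the primes of $\mathcal I$ in (9).

If $|\lambda|\log p<1/2$, then $\lfloor\lambda\log p\rceil=0$, and $F(p)\ne0$ implies $(F(p)-\lambda\log p)^2\ge\frac14=\frac1{12}+\frac16$. The remaining primes have mass $O(\log(2+|\lambda|))$ by (4). $\square$

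Introduce
$$G_{t,\xi}(n)=e(tf(n)-\xi\log n),\qquad \psi(t,\xi)=\sum_{p\le x}\frac{\|tf(p)-\xi\log p\|^2}p .$$
For $\xi=0$, this is a weighted form of the squared distance to the integer lattice which defines the least common denominator of Rudelson and Vershynin [21].

Let $h\ge0$ be a function on $[0,\infty)$ with Lipschitz constant $\kappa$, vanishing on $[2,\infty)$. Put
$$\varphi(t)=\frac1x\sum_nh(n/x)\,e(tf(n)),\qquad \widetilde h(\xi)=\int_0^2h(u)\,e(\xi\log u)\,du .$$

**Lemma 3.** *Let $Y=(\log x)^{1/4}$. If $|\xi|\le Y$ and $\psi(t,\xi)\le L/1000$, then*
$$|\varphi(t)|=|\widetilde h(\xi)|\,|M_x(G_{t,\xi})|+O\big(\kappa(\log x)^{-1/2}\big).\tag{10}$$
*For every $t$, with an absolute constant $c_1>0$,*
$$|\varphi(t)|\ll\sup_\xi|\widetilde h(\xi)|\,e^{-\psi(t,\xi)}+\kappa(\log x)^{-c_1}.\tag{11}$$

Formula (10) is a smoothed form of [15, Lemma 7.1].

*Proof.* We may assume that $x$ is large. Write $G_{t,\xi}=1*\gamma$ as a Dirichlet convolution. By Cauchy's inequality,
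$$\sum_{p\le2x}\frac{|\gamma(p)|}p\le2\pi\sqrt{\psi(t,\xi)\,\mu(\mathcal P)}+c\le\frac L5+c .$$
Hence (5) and partial summation give $\sum_{d\le2x}|\gamma(d)|\log(4x/d)\ll x(\log x)^{-4/5}$. Comparison with an integral gives, for $d\le2x$,
$$\sum_mh(dm/x)\,e(\xi\log dm)=\frac xd\,e(\xi\log x)\,\widetilde h(\xi)+O\big(\kappa Y\log(4x/d)\big).$$
Multiply by $\gamma(d)/x$ and sum over $d\le 2x$. Since
$$M_x(G_{t,\xi})=\frac1x\sum_{d\le2x}\gamma(d)\lfloor x/d\rfloor=\sum_{d\le2x}\frac{\gamma(d)}d+O\big((\log x)^{-4/5}\big),$$
we obtain (10).

To prove (11), let $\xi$ minimize $\psi(t,\cdot)$ on $[-Y,Y]$. Note that $1-\cos2\pi y\ge8\|y\|^2$ and $\widetilde h(\xi)\ll\kappa/(1+|\xi|)$.

If $\psi(t,\xi)>L/1000$, then (6) gives $M_z(G_{t,0})\ll(\log x)^{-c}$ for $\sqrt x\le z\le2x$. Partial summation yields (11).

Otherwise (10) applies. If $|\xi|>Y/2$, we use $\widetilde h(\xi)\ll\kappa/Y$. If $|\xi|\le Y/2$, then (6) with $T=Y/2$ gives $M_x(G_{t,\xi})\ll e^{-\psi(t,\xi)}+(\log x)^{-c}$. $\square$

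The last lemma of this section is needed only for Theorem 3. It separates small and large primes, as in [14].

**Lemma 4.** *Fix $s\ge1$. Let $G$ be multiplicative, $|G|=1$, and $G(p)=e(\theta_p)$ with $\sum_{p\le x}\theta_p^2/p\le s^2$. Suppose that $|\theta_p|\le\delta$ on a set $\mathcal S\subset\mathcal P$. Then, uniformly as $\delta\to0$ and $x\to\infty$,*
$$|M_x(G)|\le\exp\Big(-2\pi^2\sum_{p\in\mathcal S}\frac{\theta_p^2}p\Big)+o(1).$$

*Proof.* Fix $u\ge2$ and put $y=x^{1/u}$. Write $G=G_1G_2$, where the multiplicative function $G_1$ equals $G$ on powers of primes $p\le y$ and equals $1$ on the other prime powers. If $G_2=1*\gamma$, then comparison of Euler factors shows that $G=G_1*\gamma$. By Cauchy's inequality,
$$\exp\sum_{p\le x}\frac{|\gamma(p)|}p\le\exp\big(2\pi s\sqrt{\log u+c}\,\big)\ll_su^{1/2}.$$
Let $\Pi$ be the product in (7) for $G_1$. Then
$$M_x(G)=\sum_{d\le x}\frac{\gamma(d)}dM_{x/d}(G_1)=\Pi\sum_{d\le x}\frac{\gamma(d)}d+O\Big(\sum_{d\le x}\frac{|\gamma(d)|}d\Big(\frac dx\Big)^{c/\log y}\Big).$$

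By (5), the terms with $d\le\sqrt x$ contribute $O_s(u^{1/2}e^{-cu})$ to the error. Splitting the other terms into dyadic blocks, we bound them by $O_s(u^{1/2}\log y/\log x)$. Also $\sum_{d\le x}\gamma(d)/d=M_x(G_2)+O_s(u^{1/2}/\log x)$. Hence, for large $x$,
$$|M_x(G)|\le|\Pi|+O_s(u^{-1/2}).$$

Each factor of $\Pi$ has modulus at most $1$ and equals $1+(G(p)-1)/p+O(p^{-2})$. Keep only the factors with $p\in\mathcal S$ and $u<p\le y$. The omitted primes of $\mathcal S$ have mass $O(\log u)$, so
$$|\Pi|\le\exp\Big(-2\pi^2\sum_{p\in\mathcal S}\frac{\theta_p^2}p+O\big(u^{-1}+\delta^2s^2+\delta^2\log u\big)\Big).$$
It remains to take $u$ arbitrarily large. $\square$

## 4. The method of level sets

Let $\tau>0$ and define
$$\Psi(t,\xi)=\big(\tau^2t^2+\xi^2+\psi(t,\xi)\big)^{1/2},\qquad \Psi(t)=\min_\xi\Psi(t,\xi).$$
Both functions are continuous, even and subadditive. For $s\in\mathbf N$ put
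$$T_s=\{t:\Psi(t)\le s\},\qquad V(s)=\tau\operatorname{meas}T_s .$$
Then $T_s+T_{s'}\subset T_{s+s'}$ and $0<V(s)\le2s$.

Suppose that $h\ge1$ on $[0,1]$. The Fourier transform of $(1-|t|)_+$ is $(\sin\pi y/\pi y)^2$. Therefore
$$Q_x(f,0)\le I,\qquad Q_x(f,\tau)\le\frac{\pi^2}4I,\qquad\text{where } I=\int\tau(1-|\tau t|)_+\,|\varphi(t)|\,dt.\tag{12}$$

For $|\tau t|\le1$ and any $\xi$ we have $1+\Psi(t)\le2(1+|\xi|)\big(1+\sqrt{\psi(t,\xi)}\,\big)$. So, if $|\widetilde h(\xi)|\le\kappa_a(1+|\xi|)^{-a}$ for some $a\ge1$ and all $\xi$, then (11) gives
$$|\varphi(t)|\ll\kappa_a(ca)^{a/2}\big(1+\Psi(t)\big)^{-a}+\kappa(\log x)^{-c_1},\qquad|\tau t|\le1.\tag{13}$$

Take $h(u)=(2-u)_+^a$ with $a\in\mathbf N$. Then $\kappa\le c^a$ and
$$\widetilde h(\xi)=\frac{2^{a+z}\,a!}{z(z+1)\cdots(z+a)},\qquad z=1+2\pi i\xi,$$
so we may take $\kappa_a=(ca)^a$. We obtain
$$Q_x(f,\tau)\le(ca)^{3a/2}\sum_{s\ge1}\frac{V(s)}{s^a}+c^a(\log x)^{-c_1}.\tag{14}$$

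Let $\xi(t)$ be the least minimizer of $\Psi(t,\cdot)$. It is a measurable function of $t$. Write
$$tf(p)-\xi(t)\log p=\nu_p(t)+\theta_p(t),$$
where $\nu_p(t)$ is the nearest integer. Given $\mathcal S$, put $\nu(t)=(\nu_p(t))_{p\in\mathcal S}\in\mathbf Z^{\mathcal S}$. We show that, after few primes are removed, the map $\nu$ respects linear relations.

**Lemma 5.** *Let $s,j,k\in\mathbf N$ and $V((j+1)s)\le2V(js)$. There is a set $\mathcal S\subset\mathcal P$ with $\mu(\mathcal P\setminus\mathcal S)\ll(jks)^2$ such that:*

(a) *$|\theta_p(t)|\le1/k$ for all $t\in T_s$ and $p\in\mathcal S$;*

(b) *if $t_i\in T_s$, $\alpha_i\in\mathbf R$, $\sum|\alpha_i|\le8k$, $\sum\alpha_it_i=0$ and $w=\sum\alpha_i\nu(t_i)\in\mathbf Z^{\mathcal S}$, then $w=0$.*

*Proof.* Put $b=(jks)^2$. Let $\delta>0$ be a small absolute constant, chosen below. We may assume that $b\le c_0L$, where $c_0$ is small in terms of $\delta$, since otherwise $\mathcal S=\varnothing$ will do. In particular, $x$ is large.

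For $t\in T_s$ and $t'\in T_{js}$ let $\eta=\xi(t+t')-\xi(t)-\xi(t')$. Subadditivity gives $\Psi(0,\eta)\le4js$. Hence $|\eta|\le L$, and Lemma 1 gives $\mu\{p\le x:\log p>u(\eta)\}\ll b$. By (4), $u(\eta)\ge e^{-cb}\log x>L$. Therefore $|\eta|\le e^{cb}/\log x$.

It follows that $|\eta|\log p\le\delta/(2k)$ for all such $t,t'$, unless
$$\log p>\delta e^{-cb}(\log x)/(2k).\tag{15}$$
The primes of $\mathcal P$ satisfying (15) have mass $O_\delta(b)$.

Let $a_p^2$ be the mean of $\theta_p^2$ over $T_{(j+1)s}$. Then $\sum_{p\le x}a_p^2/p\le(2js)^2$. Let $\mathcal E$ consist of the primes of $\mathcal P$ which satisfy (15) or have $a_p>\delta/(6k)$. Then $\mu(\mathcal E)\ll_\delta b$.

For $p\notin\mathcal E$, $t\in T_s$ and $t'\in T_{js}$,
$$|\theta_p(t)|\le|\theta_p(t+t')|+|\theta_p(t')|+\delta/(2k).$$
Average over $t'\in T_{js}$. Each of the sets $T_{js}$ and $t+T_{js}$ fills at least half of $T_{(j+1)s}$. Hence
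$$|\theta_p(t)|\le2\sqrt2\,a_p+\delta/(2k)\le\delta/k .\tag{16}$$

Choose $y\in[1,x]$ maximizing $\mu\{p\le y\}-10\,\mu\{p\le y:p\in\mathcal E\}$, and put $\mathcal S=\{p\le y\}\setminus\mathcal E$. Comparison with $x$ gives $\mu\{y<p\le x\}\le10\mu(\mathcal E)$. This proves the bound for $\mu(\mathcal P\setminus\mathcal S)$ and shows that $\log y\ge\sqrt{\log x}$. Assertion (a) follows from (16).

We claim that, with an absolute constant $c_2\ge1$ independent of $\delta$,
$$|\eta|\le L,\quad\max_{p\in\mathcal S}\|\eta\log p\|\le\tfrac1{10}\quad\Longrightarrow\quad|\eta|\log y\le c_2 .\tag{17}$$
Let $\mathcal I=\{p\le y:\log p>u(\eta)\}$. The choice of $y$ implies $\mu(\mathcal I\cap\mathcal E)\le\mu(\mathcal I)/10$. By Lemma 1,
$$\frac{\mu(\mathcal I)}{12}-c\le\sum_{p\in\mathcal I}\frac{\|\eta\log p\|^2}p\le\Big(\frac1{100}+\frac1{40}\Big)\mu(\mathcal I).$$
So $\mu(\mathcal I)\ll1$ and $u(\eta)\gg\log y$. In particular $u(\eta)>L$, and (17) follows.

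Now put $m=\lceil4c_2\rceil$ and $\delta=1/(80m)$. In the situation of (b), let $\eta=\sum\alpha_i\xi(t_i)$. By (16),
$$|w_p+\eta\log p|=\Big|\sum\alpha_i\theta_p(t_i)\Big|\le8\delta,\qquad p\in\mathcal S .$$
Also $|m\eta|\le8mks\le L$. Applying (17) to $m\eta$, we get $|\eta|\log y\le1/4$. Hence $|w_p|<1$ for all $p\in\mathcal S$, and $w=0$. $\square$

**Lemma 6.** *In the setting of Lemma 5, let $U\subset\mathbf R^{\mathcal S}$ be the real span of the vectors $\nu(t)$, $t\in T_s$. Put $l=\dim U$ and $d=l+1$. Then*
$$\binom{k+d}{d}V(s)\le V(4ks).\tag{18}$$
*If $l\le k$, then $f$ has a $\tau$-decomposition on $\mathcal S$ in which $f_1,\dots,f_l$ is a basis of the lattice $\Lambda=U\cap\mathbf Z^{\mathcal S}$, and*
$$\Delta\le(cd)^{2d}s^d/V(s).\tag{19}$$

*Proof.* Let $Z$ be the set of vectors $z(t)=(t,\nu(t))$, $t\in T_s$. It is bounded. It spans $\mathbf R\times U$, since $\nu(t)=0$ for small $t$.

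Choose $z_i=z(t_i)\in Z$, $0\le i\le l$, whose determinant exceeds, in absolute value, $2/3$ of the supremum of such determinants. By Cramer's rule, all coordinates of points of $Z$ in this basis lie in $(-3/2,3/2)$.

Consider the sets $T_s+3\sum m_it_i$, where the $m_i$ are non-negative integers with $\sum m_i\le k$. There are $\binom{k+d}d$ of them, and they lie in $T_{4ks}$. Suppose that $t+3\sum m_it_i=t'+3\sum m_i't_i$ with $t,t'\in T_s$. By Lemma 5(b),
$$z(t)-z(t')=3\sum(m_i'-m_i)z_i .$$
The bound on the coordinates forces $m_i=m_i'$ for all $i$. Thus the sets are disjoint, which proves (18).

Now let $l\le k$. Give $\mathbf R\times U$ the Euclidean norm $|\cdot|$ in which the $z_i$ are orthonormal. If $v=(t,w)=\sum\alpha_iz_i$, take $\lambda=\sum\alpha_i\xi(t_i)$ in the definition of $B$. The triangle inequality gives
$$\tau^2t^2+B(tf-w)^2\le\Big(s\sum|\alpha_i|\Big)^2\le ds^2|v|^2,\tag{20}$$
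where $f$ is restricted to $\mathcal S$. By Lemma 5(b), every non-zero $w\in\Lambda$ satisfies
$$|(0,w)|\ge8k/\sqrt d\ge1.\tag{21}$$

Let $D$ be the Euclidean covolume of $\{0\}\times\Lambda$ in $\{0\}\times U$, with $D=1$ if $l=0$. By Minkowski's second theorem, the product of the successive minima is at most $d^{l/2}D$. There is a basis whose $i$-th vector has length at most $i$ times the $i$-th minimum (see [4, Chapters V and VIII]). So we can choose a basis $v_i=(0,f_i)$, $1\le i\le l$, with
$$\prod_{i=1}^l|v_i|\le d^{3d/2}D .$$

Choose $w^*=\sum g_if_i\in U$ so that $v_0=\tau^{-1}(1,w^*)$ is orthogonal to $\{0\}\times U$, and put $f_0=(f-w^*)/\tau$. This is a $\tau$-decomposition. By (20) and (21),
$$\Delta\le(\sqrt{2d}\,s)^d\prod_{i=0}^l|v_i|\le(cd)^{2d}s^d\,|v_0|D.\tag{22}$$

It remains to bound $|v_0|D$. Let $\operatorname{vol}$ be the product of $\tau\,dt$ and the Lebesgue measure on $U$ for which $\Lambda$ has covolume $1$. The parallelepiped spanned by $v_0,\dots,v_l$ has $\operatorname{vol}$ equal to $1$. Hence Euclidean volume equals $|v_0|D\cdot\operatorname{vol}$.

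Renumber the $z_i$ so that $\nu(t_1),\dots,\nu(t_l)$ are linearly independent. They generate a sublattice of finite index in $\Lambda$. Their parallelepiped therefore contains a fundamental domain $\mathcal F$ of $\Lambda$. Let $\mathcal F'$ be the image of $\mathcal F$ under the linear map sending $\nu(t_i)$ to $z_i$, $1\le i\le l$.

For $w\in\Lambda$ and $w'\in\mathcal F$, the section of $Z+\mathcal F'$ over $w+w'$ is a translate of $\{t\in T_s:\nu(t)=w\}$. Hence $\operatorname{vol}(Z+\mathcal F')=V(s)$. On the other hand, $Z+\mathcal F'$ lies in the cube $[-3/2,5/2]^d$ with respect to the basis $z_i$. Thus $|v_0|D\,V(s)\le4^d$, and (22) gives (19). $\square$

**Lemma 7.** *Let $r\ge0$ be an integer and $q_r=\max_{s\in\mathbf N}V(s)/s^{r+2}$. Then $f$ has a $\tau$-decomposition of rank at most $r$ with*
$$\beta\ll(r+1)^5q_r^{-2/(r+1)},\qquad\Delta\le\big(c(r+1)\big)^{2(r+1)}q_r^{-1}.$$

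*Proof.* Since $V(s)\le2s$, the maximum is attained at some $s$, and $s^{r+1}\le2/q_r$. We have $V(ms)\le m^{r+2}V(s)$ for all $m\in\mathbf N$. There is an $m\ll(r+1)^{3/2}$ with $2^{m-1}>m^{r+2}$. So $V((j+1)s)\le2V(js)$ for some $j\ll(r+1)^{3/2}$.

Apply Lemmas 5 and 6 with
$$k=\big\lceil17(r+1)\,q_r^{-1/(r+1)}/s\big\rceil\ge r+1 .$$
The defect is $\ll(jks)^2\ll(r+1)^5q_r^{-2/(r+1)}$.

If $l\ge r+1$, then (18) gives
$$\frac{k^{r+2}}{(r+2)!}\,q_rs^{r+2}\le8ks .$$
This means $(ks)^{r+1}\le8(r+2)!/q_r\le(16(r+1))^{r+1}/q_r$, contrary to the choice of $k$. Hence $l\le r$. The bound for $\Delta$ follows from (19), because $s^d\le s^{r+2}$. $\square$

*Proof of Theorem 1.* Let $\tau>0$, and use (14) with $a=r+4$.

If the last term of (14) is at least $q/2$, then
$$q^{-2/(r+1)}\gg\exp\big(2c_1L/(r+1)\big)\gg L/(r+1).$$
In this case take $\mathcal S=\varnothing$ and $l=0$, so that $\beta\ll L$ and $\Delta=1$. Otherwise (14) gives $q\le(c(r+1))^{3(r+1)/2}q_r$, and Lemma 7 gives the result.

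Let $\tau=0$. Apply the case already proved with lengths $\tau'\to0$, noting that $Q_x(f,\tau')\ge q$. Since $B$ is a norm, the bound for $\Delta$ leaves finitely many possibilities for $\mathcal S,f_1,\dots,f_l$. One of them occurs for arbitrarily small $\tau'$. The $B$-distance from $f|_{\mathcal S}$ to the span of $f_1,\dots,f_l$ is at most $\tau'\Delta$. It is therefore zero, and we obtain the required $0$-decomposition. $\square$

*Proof of Theorem 2.* Erdős and Ruzsa [11] proved that sifting $[1,x]$ by a set of primes of mass at most $\beta$ leaves at least $c(\beta)x$ integers, where $c(\beta)>0$.

Let $\mathcal A$ be the set of squarefree $n\le x$ composed of primes of $\mathcal S$. Every integer $n\le x$ composed of such primes has the form $n'd^2$ with $n'\in\mathcal A$. Separating $d\le m$ from $d>m$, we get $c(\beta)x\le m|\mathcal A|+x/m$ for all $m\in\mathbf N$. Hence $|\mathcal A|\gg_\beta x$.

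Extend the $f_j$ additively to $\mathcal A$, and let $\lambda_j$ attain $B(f_j)$. For $n\in\mathcal A$,
$$f_j(n)=\lambda_j\log n+\sum_{p\mid n,\ p\in\mathcal S}\big(f_j(p)-\lambda_j\log p\big).$$
The Turán–Kubilius inequality [28, Chapter III.3] and the bound $\sum_{n\le x}\log^2(x/n)\ll x$ give numbers $a_j$ with
$$\sum_{n\in\mathcal A}(f_j(n)-a_j)^2\ll xB(f_j)^2 .$$
By Chebyshev's inequality, at least half of the $n\in\mathcal A$ satisfy $f_j(n)-a_j\ll_{r,\beta}B(f_j)$ for all $j$. For these $n$ the vector $(\lfloor f_0(n)\rfloor,f_1(n),\dots,f_l(n))$ takes $O_{r,\beta}(\Delta)$ values. Each value confines $f(n)$ to an interval of length $\tau$. $\square$

## 5. The constant in Halász's inequality

*Proof of Theorem 3.* We begin with $f(n)=\sum_{p\mid n}\lfloor\log p\rceil$, for which $E=L+O(1)$. Put $\sigma^2=L/12$. By Lemma 1, $\sum_{p\le x}\|\log p\|^2/p=\sigma^2+O(1)$.

By the Erdős–Kac theorem, the function $\sum_{p\mid n}(\lfloor\log p\rceil-\log p)$, centered and divided by $\sigma$, is asymptotically standard normal on $[1,x]$. The same holds for $f$, because $\log x-\sum_{p\mid n}\log p$ is non-negative and has bounded mean. Since $f$ is integer-valued, the pigeonhole principle on a central interval of length $\varepsilon\sigma$, with $\varepsilon\to0$ slowly, gives
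$$Q_x(f,0)\ge\frac{1-o(1)}{\sqrt{2\pi}\,\sigma}=\big(\sqrt{6/\pi}-o(1)\big)E^{-1/2}.$$

For the upper bound, consider a sequence of pairs $(f,x)$ with $E\to\infty$. We may assume that $q=Q_x(f,0)\ge E^{-1/2}$. Since $E\ll L$, we have $(\log x)^{-c_1}=o(E^{-1/2})$. We use Section 4 with a length $\tau>0$ which is chosen last and is sufficiently small.

Apply Lemma 7 with $r=0$. If $f$ vanishes on the resulting set $\mathcal S$, then $E\le\beta\ll q_0^{-2}$. Otherwise $q_0\ll\tau/B(f|_{\mathcal S})$, and the denominator has a positive lower bound depending only on $f$ and $x$. In both cases, for small $\tau$,
$$V(s)\ll s^2E^{-1/2}\qquad\text{for all }s\in\mathbf N.\tag{23}$$
Together with (14) for $a=4$, this shows that $V(s)\gg E^{-1/2}$ for all $s\ge s_0$, where $s_0$ is absolute.

Fix $s\ge s_0$. Then $V(ms)\ll_sm^2V(s)$ for all $m$, so the hypothesis of Lemma 5 holds with some $j\ll_s1$. Take $k=\lfloor E^{1/4}\rfloor$. We obtain a set $\mathcal S$ with
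$$\beta=\mu(\mathcal P\setminus\mathcal S)\ll_s\sqrt E .$$
By (18), $\binom{k+d}d\ll_sk^2$. Hence $l\le1$ for large $E$, and (19) gives $\Delta\ll_s\sqrt E$.

For a given pair $(f,x)$ this leaves finitely many possibilities for $(\mathcal S,U)$, independently of $\tau$. The $B$-distance from $f|_{\mathcal S}$ to $U$ is at most $\tau\Delta$. So $f|_{\mathcal S}\in U$ for small $\tau$. Since $\beta<E$, the function $f$ does not vanish identically on $\mathcal S$. Hence $l=1$ and $f=gf_1$ on $\mathcal S$, where $g\ne0$ belongs to a finite set independent of $\tau$.

Now define
$$\sigma^2=\min_{|\lambda|\le E}\sum_{p\in\mathcal S}\frac{(f_1(p)-\lambda\log p)^2}p .$$
By (9),
$$\sigma^2\ge E/12-O_s(\sqrt E).\tag{24}$$

For $t\in T_s$ we have $\nu(t)=mf_1$ with $m\in\mathbf Z$. Thus
$$\theta_p(t)=(tg-m)f_1(p)-\xi(t)\log p,\qquad p\in\mathcal S .$$
Since $|\xi(t)|\le s$, it follows that $\sum_{p\in\mathcal S}\theta_p(t)^2/p\ge\sigma^2\|tg\|^2$ whenever $\|tg\|\ge s/E$.

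Fix $0<\varepsilon<1$ and a smooth $h$ with $\mathbf 1_{[0,1]}\le h\le\mathbf 1_{[0,1+\varepsilon]}$. Then $|\widetilde h|\le1+\varepsilon$ and $\widetilde h(\xi)\ll_\varepsilon(1+|\xi|)^{-4}$. By (10), Lemma 5(a) and Lemma 4,
$$|\varphi(t)|\le(1+\varepsilon)\exp\big(-2\pi^2\sigma^2\|tg\|^2\big)+o(1)$$
uniformly for $t\in T_s$ with $\|tg\|\ge s/E$.

We insert this in the first inequality of (12). As $\tau\to0$, the distribution of $tg$ modulo $1$ under the density $\tau(1-|\tau t|)_+$ tends to the uniform one in total variation. So the Gaussian term contributes at most $(1+\varepsilon)/(\sqrt{2\pi}\,\sigma)+1/E$ for small $\tau$. The $t$ with $\|tg\|<s/E$ contribute $O(s/E)$. The term $o(1)$ contributes $o(V(s))=o(E^{-1/2})$. By (13) and (23), the $t\notin T_s$ contribute
$$\ll_\varepsilon\sum_{s'>s}V(s')\,s'^{-4}+(\log x)^{-c_1}\ll s^{-1}E^{-1/2}.$$
Altogether,
$$q\le\frac{1+\varepsilon}{\sqrt{2\pi}\,\sigma}+\big(O_\varepsilon(1/s)+o(1)\big)E^{-1/2}.\tag{25}$$
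In view of (24), the upper bound follows on letting $s\to\infty$ and then $\varepsilon\to0$.

Finally, suppose that $q\sqrt E\to\sqrt{6/\pi}$. In (24) and (25), let $s\to\infty$ slowly along the sequence and let $\varepsilon\to0$ more slowly still. We obtain $\mathcal S$, $g$, $f_1$ and a minimizer $\lambda$, $|\lambda|\le E$, with
$$\beta=o(E),\qquad\sigma^2=E/12+o(E).$$

Fix $0<\delta<1/4$. By (9), the primes of $\mathcal S$ with $f_1(p)\ne\lfloor\lambda\log p\rceil$ and $\|\lambda\log p\|\le1/2-\delta$ have mass $o(E)$.

Consider the primes with $\|\lambda\log p\|>1/2-\delta$. Those with $\log p\le u(\lambda)$ have mass $O(\log E)$ by (4), since $|\lambda|\log p>1/4$ for them. For the others, apply Lemma 1 to a majorant of mean $O(\delta)$ and use (8). Their mass is $O(\delta E+1/\delta)$. Since $\delta$ is arbitrary, $f(p)=g\lfloor\lambda\log p\rceil$ outside a set of mass $o(E)$. $\square$

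## 6. Proofs of the inverse principles

*Proof of Theorem 4.* Apply Theorem 1 with $r=\lceil2A\rceil$. Then $\beta\ll_Ab$ and $\Delta\ll_A1/q$. Put $B_j=B(f_j)$, and let $\lambda_j'$ be the corresponding minimizer, so that $|\lambda_j'|\le B_j$.

If $j\ge1$ and $B_j^2<b$, then (9) shows that the support of $f_j$ has mass $O_A(b)$. Discard these primes and drop the index $j$.

If $B_0^2<b$, discard the primes with $|f_0(p)-\lambda_0'\log p|>1$, which have mass at most $b$, and put $\lambda_0=\tau\lambda_0'$. If $B_0^2\ge b$, put $\lambda_0=0$ and $g_0=\tau$.

Each index $j\ge0$ with $B_j^2\ge b$ supplies a generator $g_j$ of $K$, with drift $\lambda_j'$ and $N_j=2B_j/\sqrt b$. Outside a set of mass at most $b$ we have $|f_j(p)-\lambda_j'\log p|\le B_j/\sqrt b$, and then
$$\big|\lfloor f_j(p)\rceil-\lfloor\lambda_j'\log p\rceil\big|\le N_j .$$
Rounding leaves $f_j$ unchanged for $j\ge1$, and changes $\tau f_0$ by at most $\tau/2$. If there are $l$ such indices, then $\prod(2N_j+1)\le5^l\Delta b^{-l/2}$. Renumbering them completes the proof. $\square$

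*Proof of Theorem 5.* Put $\ell=\log(2/q)$. It suffices to obtain exceptional mass $(1-\varepsilon)^{-2}\ell+O_\varepsilon(1)$ for $0<\varepsilon\le1/2$. We may assume that $x$ is large in terms of $\varepsilon$ and that $\ell\le(1-\varepsilon)L$, since otherwise $U=\{0\}$ will do.

Let $\Gamma\subset\mathbf R$ be the group generated by the values $f(n)$, $n\le x$. Let $t$ be a Haar-random homomorphism $\Gamma\to\mathbf R/\mathbf Z$, written $y\mapsto ty$. Then $q\le\mathbf E\,|M_x(e(tf))|$.

Apply (6) with $T=cq^{-2}$ and $c$ large. Denote the minimum in (6) by $H(t)$ and a measurable minimizer by $\xi(t)$. We get $q\ll_\varepsilon\mathbf E\,e^{-(1-\varepsilon)H(t)}$. Hence, for a suitable $m=\ell/(1-\varepsilon)+O_\varepsilon(1)$, the event $\Omega=\{H(t)\le m\}$ has probability $\gg_\varepsilon q$.

For $z=(y,u)\in\Gamma\times\mathbf R$ put
$$C(z)=\mathbf E\big(\cos2\pi(ty-\xi(t)u)\mid\Omega\big),\qquad|z|=\big(2-2C(z)\big)^{1/2}.$$
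Thus $|z|$ is the conditional $L^2$-norm of $1-e(ty-\xi(t)u)$. It is even and subadditive, and $|C(z+z')-C(z)|\le|z'|$. With $z_p=(f(p),\log p)$ we have
$$\sum_{p\le x}\frac{1-C(z_p)}p\le m.\tag{26}$$
So the primes with $C(z_p)<\varepsilon$ have mass at most $m/(1-\varepsilon)$. It remains to bound the dimension spanned by $f(p)$ over the other primes.

We use a variant of Chang's lemma [5]. For $v>0$ and $J\ge1$, let $U(v,J)$ be the rational span of all $y\in\Gamma$ such that $C(y,iv)\ge\varepsilon/2$ for some integer $i\in[0,J]$. We claim that
$$\dim U(v,J)\ll_\varepsilon\ell+\log J.\tag{27}$$

Indeed, take linearly independent $y_1,\dots,y_r$ of this kind, with integers $i_1,\dots,i_r$. With probability $\gg_\varepsilon q$,
$$\sum_{k\le r}\cos2\pi(ty_k-i_k\alpha)\ge\varepsilon r/4\qquad\text{for }\alpha=\xi(t)v .$$
Then the same sum is at least $\varepsilon r/8$ for one of $O(J/\varepsilon)$ fixed points $\alpha\in\mathbf R/\mathbf Z$. The variables $ty_k$ are independent and uniform. Hoeffding's inequality gives $q\ll_\varepsilon Je^{-c\varepsilon^2r}$, which proves (27).

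Put $\delta=\varepsilon/20$ and $v=\delta/(7T)$. Then $|(0,u)|\le\delta$ for $|u|\le v$. Let $c_\varepsilon>0$ be sufficiently small. If $\ell\ge c_\varepsilon L$, we take $U=U(v,v^{-1}\log x)$. It contains $f(p)$ whenever $C(z_p)\ge\varepsilon$, and (27) bounds its dimension.

Suppose that $\ell<c_\varepsilon L$. Call $p$ good if $|z_p|\le\delta$. By (26), the other primes have mass $O_\varepsilon(\ell)$. Consider the ranges $nv<\log p\le2nv$, where $n$ is a power of $2$ and $2nv\le\log x$. Among the last $O_\varepsilon(\ell)$ of them there is one in which the primes that are not good have mass at most $1/100$. For this range,
$$nv\ge e^{-O_\varepsilon(\ell)}\log x\ge(\log x)^{1/2},\qquad 1/v\le(\log x)^{1/4}.$$

By (4), each of the $n$ ranges $iv<\log p\le(i+1)v$, $n\le i<2n$, has mass at least $1/(3n)$. All but at most $3n/100$ of them therefore contain a good prime. So every integer $j\in[0,n/2]$ is the difference of the indices of two ranges containing good primes. Subtracting the corresponding $z_p$, we find $y_j\in\Gamma$ with
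$$|(y_j,jv)|\le3\delta .$$

Put $U=U(nv/2,J)+\mathbf Qy_1$, where $J=2(nv)^{-1}\log x$. By (27), $\dim U\ll_\varepsilon\ell$. We have $|(y_0,0)|\le3\delta$ and $|(y_{j+1}-y_j-y_1,0)|\le9\delta$. Hence $y_0$ and all the differences $y_{j+1}-y_j-y_1$ lie in $U(nv/2,J)$. By induction, all $y_j$ lie in $U$.

Finally, let $C(z_p)\ge\varepsilon$. Write $\lfloor v^{-1}\log p\rfloor=in/2+j$ with $0\le j<n/2$ and $0\le i\le J$. Then
$$C\big(f(p)-y_j,\ inv/2\big)\ge\varepsilon-4\delta\ge\varepsilon/2 .$$
Thus $f(p)-y_j\in U$, and so $f(p)\in U$. $\square$
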